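# On the efficiency of cross-validated tests of uniformity on the hypersphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smooth maximum and Poisson kernel tests of Fernández-de-Marcos and García-Portugués (2023) are tuned by a $K$-fold scheme: each fold selects a parameter, the other folds test with it, and the $p$-values are merged by their harmonic mean. We determine how far this scheme can be improved, for fixed dimension, bounded densities, a geometric grid of polynomially shrinking bandwidths, and $K=n^{o(1)}$. When the signal is measured by the oracle score, the optimal detection threshold is $u\sim\sqrt{2\log\log n}$. For fixed $K$, the sharp threshold of the $K$-fold test is $Ku$, so the recommended $10$-fold test has worst-case asymptotic efficiency $1/10$. Adding folds first increases the loss: for $K=(\log n)^a$, $0<a<1$, the threshold is $(1-\sqrt a)Ku$. Once $K/\log n\to\infty$, it falls to $\sqrt{2\log\log n+2\log\log K}$, which is optimal for $K=(\log n)^2$. Among constant or diverging $K$, the optimal adaptive rate over Sobolev balls is attained exactly when $K$ is constant or $K/\log n\to\infty$.

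## 1 Introduction

Observations that record only a direction lie on the hypersphere $\mathbb S^q\subset\mathbb R^{q+1}$, $q\ge1$. Given an iid sample $X_1,\dots,X_n$ with density $f$ relative to the uniform distribution, a basic task is to test
$$\mathcal H_0:f\equiv1\quad\text{vs.}\quad\mathcal H_1:f\not\equiv1.$$
The Sobolev tests of Beran (1968) and Giné (1975) do so by summing a kernel over all pairs of observations.

Fernández-de-Marcos and García-Portugués (2023), henceforth FG, proposed two families of Sobolev tests, based on the smooth maximum and on the Poisson kernel. They define an oracle parameter as the maximizer of a score, the standardized mean of the statistic. Their $K$-fold test estimates this parameter on one fold, tests on the other $K-1$, rotates the folds, and applies the harmonic mean $p$-value of Wilson (2019). FG prove that each of the $K$ component tests has the right asymptotic level, and they study the combined test by simulation. In their experiments power grows with $K$, and they recommend $K=10$.

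Methods that examine every bandwidth on the whole sample are well understood. Adaptation costs a factor $\sqrt{\log\log n}$ (Spokoiny, 1996; Ingster, 2000), with sharp constants known in Gaussian models (Ingster and Suslina, 2003). Lacour and Pham Ngoc (2014) obtained the adaptive rate on $\mathbb S^2$. Li and Yuan (2019) and Schrab et al. (2023) gave adaptive kernel tests.

Selection on held-out data was compared with a multiplicity correction by Cox (1975), for one split and normal means. This is the closest antecedent of our question. Gretton et al. (2012) used held-out selection for kernels, and Kübler et al. (2020) showed how to avoid the split. Selection asymptotics for kernel specification tests are studied in arXiv:2505.01161. For the calibration of the harmonic mean under dependence, see Vovk and Wang (2020), Chen et al. (2024), and Yang and Xue (2026). We know of no detection threshold for a test that combines tuning on small folds with this aggregation.

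The aim of this paper is to obtain that threshold, with its constant, for both kernels. We work under assumptions (A1)–(A3) below, which in particular make the bandwidth grid shrink with $n$. The threshold is not monotone in $K$. It is $K$ times the optimum for fixed $K$, the loss reaches any power of $\log n$ below the first, and it disappears for $K=(\log n)^2$. We also show that the combined test has asymptotic size at most $\alpha$ when $K\to\infty$.

Section 2 defines the tests. Section 3 gives their basic properties and the optimal threshold. Section 4 contains the main results. Proofs are in Appendix A.

## 2 Test statistics

### 2.1 Common framework

Integrals and norms refer to the uniform probability measure on $\mathbb S^q$. Let $Y_{r,1},\dots,Y_{r,d_r}$ be a real orthonormal basis of the spherical harmonics of degree $r$. Then $\sum_lY_{r,l}^2\equiv d_r\sim 2r^{q-1}/(q-1)!$. Put $e_r(f):=\sum_l\langle f,Y_{r,l}\rangle^2$.

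We index both kernels by a bandwidth $h\in(0,1]$ and normalize them to integrate to one:
$$\psi_h(x,y)\propto e^{\kappa x'y},\ \ \kappa=h^{-2},\qquad\text{or}\qquad\psi_h(x,y)=\frac{1-\rho^2}{(1-2\rho x'y+\rho^2)^{(q+1)/2}},\ \ \rho=e^{-h}.$$
By Proposition 3 of FG, $\psi_h(x,y)=\sum_{r\ge0}w_r(h)\sum_lY_{r,l}(x)Y_{r,l}(y)$, where respectively
$$w_r(h)=\mathcal I_{r+(q-1)/2}(\kappa)/\mathcal I_{(q-1)/2}(\kappa)\qquad\text{or}\qquad w_r(h)=e^{-rh},$$
and $\mathcal I$ is the modified Bessel function. All results hold for either kernel, under three standing assumptions.

- **(A1)** The numbers $q\ge1$, $b>1$, and $0<\gamma_1<\gamma_2<2/q$ are fixed. The grid is $h_j=n^{-\gamma_1}b^{-j}$ for $1\le j\le m:=\lfloor(\gamma_2-\gamma_1)\log n/\log b\rfloor$.
- **(A2)** The density belongs to $\mathcal F:=\{f:\|f\|_\infty\le B\}$, for a fixed $B>1$.
- **(A3)** The number of folds satisfies $2\le K=n^{o(1)}$.

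Write $\psi_j:=\psi_{h_j}$ and $\sigma_j^2:=\sum_{r\ge1}d_rw_r(h_j)^2$. The statistic of FG, computed on the observations indexed by $A\subset[n]:=\{1,\dots,n\}$ and divided by its null standard deviation, is
$$Z_A(j):=\binom{|A|}2^{-1/2}\sum_{t<t',\ t,t'\in A}\frac{\psi_j(X_t,X_{t'})-1}{\sigma_j}.$$
Its $p$-value $p_A(j)$ may be computed from the exact null distribution, from the asymptotic distribution in Theorem 1 of FG, or from their two-moment gamma approximation.

We denote the standard normal tail by $\bar\Phi$ and set
$$u:=\sqrt{2\log m}\sim\sqrt{2\log\log n}.$$
The constants $c,C>0$ may change from line to line, and inequalities are meant for large $n$. "Whp" means with probability tending to one.

### 2.2 Oracle score and $K$-fold tests

The score of FG and its oracle value are
$$s_j(f):=\mathbb E_fZ_{[n]}(j)=\binom n2^{1/2}\frac1{\sigma_j}\sum_{r\ge1}w_r(h_j)e_r(f),\qquad s(f):=\max_js_j(f).$$
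A sequence of tests *detects at* $t_n$ if its power tends to one uniformly over $\{f\in\mathcal F:s(f)\ge t_n\}$. For a given density and kernel, the score is asymptotically linear in $n$. Ratios of thresholds therefore play the role of relative efficiencies.

Let $P_1,P_2,\dots$ be iid uniform on $(0,1)$. The weak limit $\mathcal L$ of $K^{-1}\sum_{k\le K}P_k^{-1}-\log K$ has the Landau distribution used by Wilson (2019). Let $x_\alpha$ be its upper $\alpha$-quantile, for a fixed $\alpha\in(0,1)$ small enough that $x_\alpha\ge1$. Put
$$\alpha_K:=\mathbb P\Big[K^{-1}\sum_{k\le K}P_k^{-1}>\log K+x_\alpha\Big]<1.$$

**Definition 1** ($K$-fold test; FG, Definition 2). Partition $[n]$, independently of the data, into folds $S_1,\dots,S_K$ whose sizes differ by at most one. Let $J_k:=\arg\max_jZ_{S_k}(j)$. Reject $\mathcal H_0$ if
$$H:=\frac1K\sum_{k=1}^K\frac1{p_{S_k^c}(J_k)}>\log K+x_\alpha.$$

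## 3 Theoretical properties

### 3.1 Asymptotic properties

Let $R_{ij}:=(\sigma_i\sigma_j)^{-1}\sum_{r\ge1}d_rw_r(h_i)w_r(h_j)$ be the null correlation matrix.

**Proposition 1** (Weights and correlations).

1. $e^{-C(1+rh)^2}\le w_r(h)\le\min(1,Ce^{-rh/2})$.
2. $\sigma_j\asymp h_j^{-q/2}$, so that $n^c\le\sigma_j\le n^{1-c}$. Moreover, $0\le\psi_j\le\sum_rd_rw_r(h_j)\le C\sigma_j^2$.
3. There is a fixed $\theta\in[b^{-q/2},1)$ such that $0\le R_{ij}\le\theta^{|i-j|}$.

**Proposition 2** (Gaussian approximation). *Let $f\in\mathcal F$, let all index sets have size $n^{1-o(1)}$, and put $\bar Z_A(j):=Z_A(j)-|A|s_j/n$. There is $\delta>0$, with $n^\delta\le\min_j\sigma_j$, for which the following hold.*

1. *$\mathbb E_fZ_A(j)=(|A|/n+O(1/n))s_j$ and $\mathrm{Var}_fZ_A(j)\le C(1+s_j/\sigma_j)$.*
2. *If $s(f)\le n^\delta$, then $\bar Z_A$ can be coupled with $U\sim N(0,R)$ so that $\mathbb P[\|\bar Z_A-U\|_\infty>m^{-2}]\le m^{-2}$.*
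3. *Suppose $\|f-1\|_\infty\le n^{-c}$. Consider $n^{o(1)}$ sets $A_k$ and the indices $j$ with $s_j\le n^\delta$. Take any centered Gaussian array with covariances*
$$\frac{|A_k\cap A_l|^2}{|A_k||A_l|}R_{ij}+O(n^{-1/2}).$$
*It can be coupled with $(\bar Z_{A_k}(j))$ so that, for some $c'>0$, all entries agree within $n^{-c'}$ with probability at least $1-n^{-c'}$.*
4. *$|p_A(j)-\bar\Phi(Z_A(j))|\le n^{-c}$ for each of the three kinds of $p$-value.*

Our lower bounds for the $K$-fold test use the following alternatives.

**Definition 2** (Wave alternatives). A *wave at $j_0\in\{1,\dots,m\}$* is a density $f=1+\zeta Y$ with $\zeta\ge0$ and $s(f)\le(\log n)^2$, where $Y$ is a harmonic of degree $r_0=\lceil1/h_{j_0}\rceil$ with $\|Y\|_2=1$ and $\|Y\|_\infty\le\log n$.

On the circle, a wave is a cosine perturbation with $r_0$ modes. Suitable $Y$ exist in every dimension by Lemma 1 in Appendix A. By Proposition 1, $s_j\le Cs_{j_0}b^{-q(j-j_0)/2}\exp(-b^{j_0-j}/2)$. Hence
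$$s(f)\asymp n\zeta^2r_0^{-q/2},\qquad s_j(f)\le Cs(f)\theta^{|j-j_0|},\qquad\|f-1\|_\infty\le n^{-c}.\tag{1}$$
Thus there are waves at every $j_0$ with any prescribed score in $[0,(\log n)^2]$.

### 3.2 The cost of an unknown oracle parameter

**Proposition 3** (Benchmarks). *Fix $\varepsilon,\lambda\in(0,1)$.*

1. *The oracle test, which uses a maximizer of $s_j(f)$, detects at every $t_n\to\infty$.*
2. *Every sequence of tests satisfies*
$$\inf_{f\in\mathcal F:\ s(f)\ge(1-\varepsilon)u}\mathbb P_f[\text{reject}]\le\mathbb P_{\mathcal H_0}[\text{reject}]+o(1).$$
3. *The Bonferroni test, which rejects if $\min_jp_{[n]}(j)\le\alpha/m$, detects at $(1+\varepsilon)u$.*
4. *The test that maximizes $Z_A(j)$ on $\lfloor\lambda n\rfloor$ observations and tests on the rest detects at $(1+\varepsilon)u/\lambda$.*

*The tests in parts 3 and 4 have size at most $\alpha+o(1)$.*

So $u$ is the optimal threshold. This is the known price of adaptation, expressed in terms of the score. The proof of part 2 adapts the method of Spokoiny (1996) and Ingster and Suslina (2003).

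## 4 Effect of the number of folds

**Theorem 1** (Threshold of the $K$-fold test). *Assume (A1)–(A3) and fix $\varepsilon\in(0,1)$.*

1. *Suppose $\log K/\log m\to a\in[0,1)$, with $K$ constant or $K\to\infty$, and set*
$$s^*:=(1-\sqrt a)Ku.$$
*The test detects at $(1+\varepsilon)s^*$. Along any sequence of waves with $s(f)\le(1-\varepsilon)s^*$, its rejection probability tends to $\alpha_K$ if $K$ is constant, and to $\alpha$ otherwise.*
2. *Suppose $\sqrt m\le K=O(m)$. For every fixed $C_1>0$ and all sets $\mathcal J\subset\{1,\dots,m\}$ with $|\mathcal J|\asymp m$, there are waves at some $j_0\in\mathcal J$, with $s(f)=C_1u$, along which the power stays bounded away from one.*
3. *Suppose $K/m\to\infty$, and set*
$$s^*:=\sqrt{2\log(m\log K)}.$$
*The test detects at $(1+\varepsilon)s^*$. Along any sequence of waves with $s(f)\le(1-\varepsilon)s^*$, its rejection probability tends to zero.*

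| Number of folds | Threshold divided by the optimal one |
|---|---|
| $K$ constant, or $K\to\infty$ with $K=(\log n)^{o(1)}$ | $K$ |
| $K=(\log n)^{a+o(1)}$, $0<a<1$ | $(1-\sqrt a)K$ |
| $K=(\log n)^{1+o(1)}$ and $K=O(\log n)$ | unbounded |
| $K/\log n\to\infty$ and $\log K=(\log n)^{\beta+o(1)}$, $0\le\beta\le1$ | $\sqrt{1+\beta}$ |

*Table 1: Asymptotic loss of the $K$-fold test under (A1)–(A3).*

Two mechanisms produce the table. With few folds, some fold must locate the right bandwidth, and it sees only a $K$th of the score. With many folds, the selections are dominated by noise, but together they cover the grid, and the harmonic mean acts as a multiplicity correction. The factor $\log K$ in part 3 comes from the centering of the Landau calibration.

For fixed $K$, it is the tuning step that is short of data. The $10$-fold test needs a score of $10u$. By Proposition 3, a single test that tunes on nine folds and tests on the remaining one detects at any fixed multiple of $u$ above $10/9$.

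**Corollary 1** (Size). *Under (A1) and (A3), the size of the $K$-fold test tends to $\alpha_K$ if $K$ is constant. If $K\to\infty$, the size is at most $\alpha+o(1)$. In that case it tends to $\alpha$ in the regime of part 1 of Theorem 1, and to zero in that of part 3.*

Next, fix $0<\tau_1<\tau_2$ with $\gamma_1<2/(4\tau_2+q)$ and $2/(4\tau_1+q)<\gamma_2$, and define
$$\mathcal A(t):=\bigcup_{\tau\in[\tau_1,\tau_2]}\Big\{f\in\mathcal F:\sum_{r\ge1}r^{2\tau}e_r(f)\le1,\ \|f-1\|_2\ge(t/n)^{2\tau/(4\tau+q)}\Big\}.$$
The classical optimal adaptive rate corresponds to $t\asymp\sqrt{\log\log n}$.

**Corollary 2** (Adaptation). *Assume (A1)–(A3), with $K$ constant or $K\to\infty$. The following are equivalent.*

1. *The $K$-fold test detects at $Cu$ for some constant $C$.*
2. *Its power tends to one uniformly over $\mathcal A(C\sqrt{\log\log n})$ for some constant $C$.*
3. *$K$ is constant or $K/\log n\to\infty$.*

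**Remark 1.** These results do not conflict with the simulations of FG, which use $n=100$ and a fixed grid. We do not treat grids containing bounded $\kappa$ or fixed $\rho$, nor $K$ of polynomial order. In the third row of Table 1 we prove that the loss is unbounded, but do not determine its order.

## A Proofs

Three lemmas used in the proofs are given at the end. All arguments also apply along subsequences.

**Proof of Proposition 1.** The bounds of Amos (1974) imply, for $v\ge0$,
$$e^{-\operatorname{asinh}((v+1)/\kappa)}\le\mathcal I_{v+1}(\kappa)/\mathcal I_v(\kappa)\le e^{-\operatorname{asinh}(v/\kappa)}.$$
For the smooth maximum, with $v=(q-1)/2$, this gives
$$\sum_{t=0}^{r-1}\operatorname{asinh}((v+t)h^2)\le-\log w_r(h)\le\sum_{t=1}^r\operatorname{asinh}((v+t)h^2).$$
The right side is at most $Cr^2h^2$. On the left, each term with $t\ge1/h$ is at least $h/2$. This proves part 1, which is immediate for the Poisson kernel.

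The same bounds show that $w_r(h)\to W(x)$ when $h\to0$ and $rh\to x$, where $W(x)=e^{-x^2/2}$. For the Poisson kernel, $W(x)=e^{-x}$. By dominated convergence, for each fixed $\lambda>0$,
$$h^q\sum_{r\ge1}d_rw_r(h)w_r(\lambda h)\to\frac2{(q-1)!}\int_0^\infty W(x)W(\lambda x)x^{q-1}\,dx.$$
Also, $\psi_h(x,y)\le\psi_h(x,x)=\sum_rd_rw_r(h)\le Ch^{-q}$. Part 2 follows.

For $i<j$, the bound $w_r(h_j)\le1$ gives $R_{ij}\le C\sigma_i/\sigma_j\le Cb^{-q(j-i)/2}$. For each fixed lag, $R_{ij}$ converges uniformly in $i$ to a limit below one, by the strict Cauchy–Schwarz inequality. These two facts give part 3. ∎

**Proof of Proposition 2.** *Decomposition.* Let $\Psi_j$ be the integral operator with kernel $\psi_j$. The Hoeffding decomposition is $Z_A(j)=\mathbb E_fZ_A(j)+L_A(j)+Q_A(j)$. The mean is $\binom{|A|}2^{1/2}\binom n2^{-1/2}s_j$. Since $w_r^2\le w_r$, the linear part satisfies
$$\mathrm{Var}_fL_A(j)\le2nB\sigma_j^{-2}\|\Psi_j(f-1)\|_2^2\le Cs_j/\sigma_j.\tag{2}$$
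The degenerate part is $Q_A(j)=\binom{|A|}2^{-1/2}\sum_{t<t'}\chi_j(X_t,X_{t'})$, summed over pairs in $A$, where
$$\chi_j(x,y)=\sigma_j^{-1}\{\psi_j(x,y)-\Psi_jf(x)-\Psi_jf(y)+\langle f,\Psi_jf\rangle\}.$$
As $0\le\Psi_jf\le B$, we have $|\chi_j-\psi_j/\sigma_j|\le2B/\sigma_j$. Hence, uniformly in $x$,
$$|\chi_j|\le C\sigma_j,\qquad\int\chi_j(x,\cdot)^2f\le C,\qquad\int|\chi_j(x,\cdot)|f\le C/\sigma_j.\tag{3}$$
Part 1 follows. By Schur's test, $\chi_j$ has operator norm at most $C/\sigma_j$ on $L^2(f)$.

*Coupling.* We quantify the martingale argument of Hall (1984). The vector $Q=(Q_{A_k}(j))$ has dimension $n^{o(1)}$, and the coefficients of the $\chi_j$ in it are at most $n^{-1+o(1)}$. Write $Q=\sum_tD_t$, where $D_t$ collects the pairs whose larger index is $t$. The $D_t$ are martingale differences.

An entry of $\mathbb E[D_tD_t'\mid X_1,\dots,X_{t-1}]$ is a combination, with coefficients at most $n^{-2+o(1)}$, of terms $\Gamma(X_{t'},X_{t''})$, where $\Gamma(x,y)=\int\chi_i(x,\cdot)\chi_j(y,\cdot)f$. The kernel $\Gamma$ is degenerate and bounded. The operator norm bound gives $\mathbb E\Gamma(X_1,X_2)^2\le C/\sigma_i^2$. So each entry has standard deviation at most
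$$n^{-2+o(1)}(\sqrt n+n/\sigma_i)\le n^{-1-c}.$$
Rosenthal's inequality, applied conditionally on $X_t$, and (3) give
$$\mathbb E|D_t|^3\le n^{-3+o(1)}\big(n^{3/2}+n\max_j\sigma_j\big)\le n^{-1-c}.$$

Replace $D_n,D_{n-1},\dots$ in turn by independent centered Gaussian vectors with the same covariances, and call their sum $N$. Taylor expansion at each step yields $|\mathbb EF(Q)-\mathbb EF(N)|\le n^{-c}M_F$, where $M_F$ bounds the second and third partial derivatives of $F$.

Convolving a $1$-Lipschitz function with $N(0,\eta^2I)$, $\eta<1$, changes it by at most $\eta n^{o(1)}$ and makes $M_F\le C\eta^{-2}$. Take $\eta=n^{-c/3}$. Kantorovich–Rubinstein duality then provides a coupling with $\mathbb E|Q-N|\le n^{-c'}$.

*Covariances.* Put $\varphi:=\psi_i\psi_j/(\sigma_i\sigma_j)\ge0$. Up to $O(n^{-c})$, we have $R_{ij}=\iint\varphi$ and
$$\mathrm{Cov}(Q_A(i),Q_{A'}(j))=\frac{|A\cap A'|^2}{|A||A'|}\iint\varphi\,f\otimes f.$$
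If $\|f-1\|_\infty\le n^{-c}$, the two double integrals differ by $O(n^{-c})$.

In general, they differ by $\sum_{r\ge1}\varphi_re_r(f)$, where $\varphi_r$ is the eigenvalue of $\varphi$ in degree $r$, and $|\varphi_r|\le\iint\varphi\le2$. Let $i\le j$ and $M=(\log n)^{1/3}$. If $s(f)\le n^\delta$ with $\delta$ small, Proposition 1 gives
$$\sum_{1\le r\le2M/h_j}e_r(f)\le e^{CM^2}n^{\delta-1}\sigma_j\le n^{-c}.$$
Truncating $\psi_i/\sigma_i$ and $\psi_j/\sigma_j$ at degree $M/h_j$ changes each by at most $Ce^{-cM}$ in $L^2$. The product of the truncations is a polynomial in $x'y$ of degree at most $2M/h_j$. Hence $|\varphi_r|\le Ce^{-cM}$ for $r>2M/h_j$. Since $\sum_re_r(f)\le B$, the two integrals differ by $O(e^{-cM})$, which is smaller than every power of $1/m$.

Two centered Gaussian vectors in dimension $D$ whose covariances differ entrywise by at most $\eta$ can be coupled within mean distance $D\sqrt\eta$. Indeed, $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_{\rm op}\le\|\Sigma_1-\Sigma_2\|_{\rm op}^{1/2}$. Together with (2) and Markov's inequality, this proves parts 2 and 3 for small $\delta$.

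*The $p$-values.* For exact $p$-values, part 4 follows from part 3 with $f\equiv1$. The asymptotic law $\sum_{r\ge1}w_r(\chi^2_{d_r}-d_r)$ has Lyapunov ratio $O(1/\sigma_j)$, and its variance is $|A|/(|A|-1)$ times the exact one. The matched gamma law has shape at least $\sigma_j^2/2$. The Berry–Esseen theorem covers both cases. ∎

From now on, $s=s(f)$, the index $j^*$ maximizes $s_j$, and $U^*:=\max_jU(j)$.

**Proof of Proposition 3.** The size statements and parts 1 and 3 follow from Proposition 2 and Chebyshev's inequality.

*Part 4.* Let $|A|=n^{1-o(1)}$ and $J=\arg\max_jZ_A(j)$. If $s>n^\delta$, the fluctuations of all the $Z_A(j)$ are $O_P(\sqrt{ms})=o_P(s|A|/n)$. Therefore
$$s_J\ge s/2\quad\text{whp}.\tag{4}$$
If $s\le n^\delta$, then outside an event of probability $m^{-2}$,
$$\frac{|A|}ns_J\ge\frac{|A|}ns+U(j^*)-U^*-2m^{-2}.\tag{5}$$
Since $U^*\le u$ whp, the condition $\lambda s\ge(1+\varepsilon)u$ forces $s_J\to\infty$ in probability. Chebyshev's inequality on the held-out sample finishes the argument.

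*Part 2.* Put $\mu=(1-\varepsilon)u$, and choose $\eta\in(0,1/4)$ with $(1+8\eta)(1-\varepsilon)^2<1$. For a large constant $M$, the bands $I_j=\{r:1/M\le rh_j\le M\}$ satisfy $\sum_{r\in I_j}d_rw_r(h_j)^2\ge(1-\eta)\sigma_j^2$. Keep a set of $\asymp m$ indices whose bands are disjoint. For each such $j$, let
$$g=\sum_{r\in I_j}\sqrt{v_jw_r(h_j)}\sum_l\xi_{r,l}Y_{r,l},$$
where the $\xi_{r,l}$ are independent random signs and $v_j$ is chosen so that $s_j(1+g)=\mu$.

Then $\|g\|_2^2\le C\mu\sigma_j/n$. For an independent copy $g'$, the variable $n\langle g,g'\rangle$ is a Rademacher sum with variance at most $2(1+2\eta)\mu^2$. Hence
$$\mathbb Ee^{tn\langle g,g'\rangle}\le e^{t^2(1+2\eta)\mu^2}.\tag{6}$$
By Lemma 1, $\|g\|_\infty\le n^{-c}$ whp. Condition on this event, which multiplies (6) by at most $4$.

Let $L_j$ be the likelihood ratio of the resulting mixture, and set $\tilde L_j=L_j\mathbf 1\{Z_{[n]}(j)\le(1+\eta)\mu\}$. Chebyshev's inequality gives $\mathbb E_0\tilde L_j\to1$, uniformly in $j$. Disjointness of the bands gives $\mathbb E_0\tilde L_i\tilde L_j\le\mathbb E_0L_iL_j=1$ for $i\ne j$. Moreover,
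$$\mathbb E_0\tilde L_j^2=\mathbb E\big[(1+\langle g,g'\rangle)^n\,\mathbb P_{\tilde f}\{Z_{[n]}(j)\le(1+\eta)\mu\}\big],\qquad\tilde f=\frac{(1+g)(1+g')}{1+\langle g,g'\rangle}.$$

Regard $s_j$ as a nonnegative quadratic form. We have $s_j(gg')\le n\sigma_j^{-1}\|g\|_\infty^2\|g'\|_2^2\to0$. The cross term between $g$ and $g'$ has second moment $O(\mu^2/\sigma_j^2)$. So $(2-\eta)\mu\le s_j(\tilde f)\le3\mu$ outside an event of probability $n^{-c}$.

Off that event, Proposition 2(3) bounds the inner probability by $\bar\Phi((1-2\eta)\mu)+n^{-c}$. On it, use the Cauchy–Schwarz inequality and (6). The result is
$$\mathbb E_0\tilde L_j^2\le4e^{(1+8\eta)\mu^2/2}+n^{-c}m^C=o(m).$$
The average of the $\tilde L_j$ thus tends to one in $L^2$. The average of the $L_j$ dominates it and has mean one, so it tends to one in $L^1$. This proves part 2. ∎

**Proof of Theorem 1: detection.** Take any sequence in $\mathcal F$ with $s\ge(1+\varepsilon)s^*$. If $s>n^\delta$, then (4) and Chebyshev's inequality give $Z_{S_1^c}(J_1)\ge s/6$ whp. Hence $H\ge n^c/(2K)$, and the test rejects. We may therefore assume $s\le n^\delta$, so that all the $Z_A(j)$ have bounded variance.

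Given $\ell>0$, call fold $k$ *good* if $s_{J_k}\ge\ell$. These events are independent. Suppose each has probability at least $p_0$, where $p_0\to1$ or $Kp_0\to\infty$. Conditionally on a good fold, $Z_{S_k^c}(J_k)\ge(1-1/K)\ell-\sqrt u$ except with probability $O(1/u)$. By the inequalities of Chebyshev and Markov, whp at least $Kp_0/2$ folds satisfy this bound. Thus, whp,
$$H\ge\frac{p_0/2}{\bar\Phi((1-1/K)\ell-\sqrt u)+n^{-c}}.\tag{7}$$

In part 1 with $a=0$, inequality (5) allows $\ell=\varepsilon Ku/2$ and $p_0\to1$. If $a>0$, choose $z\in(0,\sqrt a)$ and $\eta>0$ such that
$$(1+\varepsilon)(1-\sqrt a)+z\ge1+3\eta.$$
Then (5) and Lemma 2(2) allow $\ell=\eta Ku$ and $p_0=m^{-z^2-o(1)}$, and $Kp_0\to\infty$. In both cases, (7) gives $H\ge(2K)^{-1}(e^{-cK^2u^2}+n^{-c})^{-1}$, so $H/\log K\to\infty$.

In part 3, Proposition 2(2) and Lemma 2(3) give $\mathbb P[J_k=j^*]\ge1/(9m)$. Take this value as $p_0$, and take $\ell=(1+\varepsilon)s^*$. The normal tail in (7) is then at most $(m\log K)^{-1-\varepsilon}$. Again $H/\log K\to\infty$. ∎

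**Proof of Theorem 1: lower bounds.** Let $f$ be a wave as in the statement. We also allow $f\equiv1$, with $K$ constant or diverging at any rate permitted by (A3).

*Step 1: a Gaussian model.* Let $G_{kl}$, $1\le k\le l\le K$, be independent $N(0,R)$ vectors, and set
$$U_k=G_{kk},\qquad V_k=\frac1{K-1}\Big(\sum_{l\ne k}G_{ll}+\sqrt2\sum_{l<l',\ l,l'\ne k}G_{ll'}\Big).$$
These vectors have the covariances required in Proposition 2(3) for the sets $S_k$ and $S_k^c$. In particular, $V_k$ is independent of $U_k$. By (1), we can couple so that whp, for all $k$ and $j$,
$$Z_{S_k}(j)=U_k(j)+s_j/K+O(n^{-c}),\qquad Z_{S_k^c}(j)=V_k(j)+(1-1/K)s_j+O(n^{-c}).$$

The differences $U_k(i)-U_k(j)$, $i\ne j$, have uniformly bounded densities. So, outside a further event of probability $O(Km^2n^{-c})$, every $J_k$ equals $\arg\max_j\{U_k(j)+s_j/K\}$. From now on, $J_k$ denotes this maximizer. The $J_k$ are iid. Define
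$$\tilde H=\frac1K\sum_k\frac1{\bar\Phi(V_k(J_k)+(1-1/K)s_{J_k})},\qquad H^\circ=\frac1K\sum_k\frac1{\bar\Phi(V_k(J_k))}.$$
If $H$ or $\tilde H$ is at most $\log n$, then Proposition 2(4) shows that the $p$-values in both exceed $1/(2K\log n)$, and that $H-\tilde H=o(1)$. The critical value is $o(\log n)$, so it suffices to study $\tilde H$.

Next,
$$\mathbb P[J_1=j]\le\mathbb P[U(j)\ge U^*-s/K].\tag{8}$$
Let $\pi^*:=\max_j\mathbb P[J_1=j]$. In part 1, we have $s/K\le yu$ for a constant $y$ with $1-y>\sqrt a$. Lemma 2(1) then gives $K\pi^*\le m^{-c}$. In parts 2 and 3, and for $f\equiv1$, we have $s/K\to0$, so $\pi^*\le m^{-1+o(1)}$.

*Step 2: the law of $H^\circ$ for constant $K$.* The difficulty is that $J_l$ depends on $U_l$, which enters $V_k$ for $k\ne l$. We remove this dependence by transport. Talagrand's (1996) inequality states that, for $\gamma=N(0,R)$ and any probability measure $\mu$,
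$$W_2^2(\mu,\gamma)\le2\|R\|_{\rm op}\,\mathrm{KL}(\mu\,\|\,\gamma).$$
Here $\|R\|_{\rm op}\le(1+\theta)/(1-\theta)$. Apply it to the law of $U_l$ given $J_l$. The average divergence is the entropy of $J_l$, which is at most $\log m$.

We obtain $U_l'\sim N(0,R)$, independent of $J_l$, with $\mathbb E|U_l-U_l'|^2\le C\log m$. Carry out this construction independently for each $l$, and independently of the off-diagonal $G$'s. For $k\ne l$, the index $J_k$ is independent of $(U_l,U_l')$. Hence
$$\mathbb E\{U_l(J_k)-U_l'(J_k)\}^2\le C\pi^*\log m\to0.$$

Let $V_k'$ be $V_k$ with each $G_{ll}$ replaced by $U_l'$. The array $(V_k')$ is independent of $(J_k)$. Given $(J_k)$, the variables $V_k'(J_k)$ are jointly Gaussian and standard, with covariances between $0$ and $\theta^{|J_k-J_l|}$. These bounds tend to zero in probability. Therefore $(V_k(J_k))_k$ converges weakly to $N(0,I_K)$, and
$$H^\circ\rightsquigarrow K^{-1}\sum_{k\le K}P_k^{-1}.\tag{9}$$

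*Step 3: the law of $H^\circ$ for $K\to\infty$.* The vector $G=\binom K2^{-1/2}\sum_{k<l}G_{kl}$ is $N(0,R)$ and independent of $(J_k)$. The difference $V_k-G$ is independent of $U_k$, and its coordinates have variance at most $4/K$. Thus
$$\max_k|V_k(J_k)-G(J_k)|=O_P\big(\sqrt{(\log K)/K}\big),\qquad\max_k|G(J_k)|=O_P\big(\sqrt{\log K}\big).\tag{10}$$
Let $\omega_j$ be the fraction of folds with $J_k=j$, and put $\mathrm{Ent}(\omega)=-\sum_j\omega_j\log\omega_j$. Since $|(\log\bar\Phi)'(x)|\le1+|x|$,
$$H^\circ=\Big(1+O_P\Big(\frac{\log K}{\sqrt K}\Big)\Big)\sum_j\frac{\omega_j}{\bar\Phi(G(j))}.$$
We have $\mathbb E\sum_j\omega_j^2\le1/K+\pi^*\to0$ and $\mathrm{Ent}(\omega)\le\log\min(K,m)$. Lemma 3, applied conditionally on $(J_k)$, gives for every $x$
$$\mathbb P[H^\circ-\mathrm{Ent}(\omega)\le x\mid J_1,\dots,J_K]\to\mathbb P[\mathcal L\le x]\quad\text{in probability}.\tag{11}$$

*Step 4: the contribution of the signal.* Let $\mathcal N=\{j:|j-j_0|\le(\log m)^2\}$, and let $H_{\mathcal N}$ be the part of $\tilde H$ coming from folds with $J_k\in\mathcal N$. By (1), $s_j\le m^{-3}$ outside $\mathcal N$. Also $H^\circ=O_P(\log K)$, $\max_k|V_k(J_k)|=O_P(\sqrt{\log K})$, and $\log K=o(m)$. The bound on $(\log\bar\Phi)'$ therefore yields
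$$H^\circ\le\tilde H\le H^\circ+H_{\mathcal N}+o_P(1).\tag{12}$$

In parts 2 and 3, the fraction of folds selecting in $\mathcal N$ is whp at most $m^{-1+o(1)}$. For these folds, (10) gives $V_k(J_k)\le\max_{j\in\mathcal N}|G(j)|+o_P(1)=o_P(u)$. Since $s=O(u)$ in these two parts,
$$H_{\mathcal N}\le m^{-1+o_P(1)}\exp\big(\tfrac12\max_ks_{J_k}^2\big).\tag{13}$$

*Step 5: conclusion.* In part 1, $K\pi^*|\mathcal N|\to0$, so $H_{\mathcal N}=0$ whp. For constant $K$, the claim follows from (9) and (12). For $K\to\infty$, note that
$$0\le\log K-\mathrm{Ent}(\omega)=K^{-1}\sum_k\log\#\{l:J_l=J_k\}.$$
The right side has mean at most $K\pi^*\to0$. Now (11) and (12) give the limit $\alpha$.

In part 2, use (1) to choose a constant $\Delta$ such that $s_j\le u/2$ whenever $|j-j_0|>\Delta$. We have $s/K\le m^{-1/3}$. By (8), Lemma 2(4), and averaging over $\mathcal J$, there is $j_0\in\mathcal J$ with $\mathbb P[|J_1-j_0|\le\Delta]\le C/m$.

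Because $K=O(m)$, the event $E$ that no fold selects within distance $\Delta$ of $j_0$ has probability at least $c>0$. On $E$, (13) gives $H_{\mathcal N}\le m^{-3/4+o_P(1)}$. By (11) and (12), the test accepts with probability at least $c(1-\alpha)-o(1)$.

In part 3, (13) gives $H_{\mathcal N}\le m^{-\varepsilon/2}\log K$ whp. This bound is $o(\log(K/m))$, as is seen by treating $K\le m^2$ and $K>m^2$ separately. By (11), $H^\circ\le\log m+O_P(1)$. Hence $\tilde H-\log K\to-\infty$ in probability. ∎

**Proof of Corollary 1.** For $f\equiv1$ we have $\tilde H=H^\circ$. The first two claims follow from (9), (11), and $\mathrm{Ent}(\omega)\le\log K$. The remaining claims are the case $\zeta=0$ of Theorem 1. ∎

**Proof of Corollary 2.** Statement 3 implies statement 1 by Theorem 1.

To see that 1 implies 2, let $t\asymp u$ and let $f\in\mathcal A(t)$ have smoothness $\tau$. Put $\epsilon=(t/n)^{2\tau/(4\tau+q)}$. The grid contains an $h_j$ with $h_j^{2\tau}\le\epsilon^2/2<(bh_j)^{2\tau}$. Then $\sum_{1\le r\le1/h_j}e_r(f)\ge\epsilon^2/2$. Proposition 1 gives $s_j\ge cn\epsilon^2h_j^{q/2}\ge ct$.

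Finally, suppose that 3 fails. Along a subsequence, $K\to\infty$, $K=O(m)$, and $\log K/\log m\to a\in[0,1]$. Let $\mathcal J$ consist of the indices for which $\log(1/h_j)/\log n$ lies in a fixed nondegenerate compact subinterval of $(2/(4\tau_2+q),2/(4\tau_1+q))$. For any $C_1$, part 1 or part 2 of Theorem 1 provides waves at some $j_0\in\mathcal J$, with score $C_1u$, along which the power stays bounded away from one.

Define $\tau$ by $\zeta=r_0^{-\tau}$, so that $\sum_{r\ge1}r^{2\tau}e_r(f)=1$. By (1),
$$C_1u\asymp nr_0^{-(4\tau+q)/2}=n\zeta^{(4\tau+q)/(2\tau)}.$$
Hence $\tau\in[\tau_1,\tau_2]$ and $f\in\mathcal A(cC_1u)$. As $C_1$ is arbitrary, 2 fails. ∎

The first lemma is the classical Salem–Zygmund argument, on the sphere.

**Lemma 1** (Random signs). *Let $g=\sum_{1\le r\le n^C}c_r\sum_l\xi_{r,l}Y_{r,l}$, with deterministic $c_r$ and independent random signs $\xi_{r,l}$. Then $\|g\|_\infty\le\|g\|_2\log n$ whp, uniformly in $(c_r)$.*

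*Proof.* Each $g(x)$ is a Rademacher sum with variance $\sum_rd_rc_r^2=\|g\|_2^2$. Its modulus exceeds $\|g\|_2(\log n)/2$ with probability at most $2e^{-(\log n)^2/8}$. By Bernstein's inequality on great circles, $\|g\|_\infty$ is at most twice the maximum of $|g|$ over a net of $n^{O(1)}$ points. A union bound concludes. ∎

**Lemma 2** (Location of a Gaussian maximum). *Let $U\sim N(0,R)$, and fix $y\in[0,1)$, $z\in(0,1)$, and $\eta>0$. Uniformly in $j$:*

1. $\mathbb P[U(j)\ge U^*-yu]\le m^{-(1-y)^2+o(1)}$.
2. $\mathbb P[U(j)\ge zu,\ U^*\le(1+\eta)u]\ge m^{-z^2-o(1)}$.
3. $\mathbb P[U(j)\ge\max_{i\ne j}U(i)+1/m]\ge1/(8m)$.
4. $\sum_i\mathbb P[U(i)\ge U^*-m^{-1/3}]\le2$.

*Proof.* We first show that, for every fixed $\eta\in(0,1)$,
$$\mathbb P[U^*<(1-\eta)u]=o(m^{-2}).\tag{14}$$
Keep every $L$th coordinate, so that correlations are at most $\varrho=\theta^L$. By Slepian's inequality, it suffices to treat $\sqrt\varrho N_0+\sqrt{1-\varrho}\max_{1\le i\le m/L}N_i$, with independent standard normal $N_i$. The first term is below $-\eta u/2$ with probability at most $m^{-\eta^2/(4\varrho)}$. For large fixed $L$, the second is below $(1-\eta/2)u$ with probability at most $e^{-m^c}$. This proves (14).

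*Part 1.* The probability is at most $\bar\Phi((1-y-\eta)u)+o(m^{-2})$, and $\eta$ is arbitrary.

*Part 2.* Given $U(j)=x$, the variable $U(i)$ is $N(R_{ij}x,1-R_{ij}^2)$. Let $x\in[zu,zu+1]$. If $R_{ij}\le\eta/2$, then $U(i)>(1+\eta)u$ has conditional probability $o(1/m)$. For the boundedly many other $i\ne j$, this probability is at most $\bar\Phi(\eta u)\to0$. Finally, $\mathbb P[zu\le U(j)\le zu+1]=m^{-z^2-o(1)}$.

*Part 3.* Let $\bar\Phi(v)=1/(4m)$, and condition on $U(j)=x\ge v$. For $i\ne j$, the event $U(i)>x-1/m$ has probability at most $\bar\Phi((1-R_{ij})v-1/m)$. This is $(1+o(1))/(4m)$ when $R_{ij}\le1/m$, and at most $m^{-c}$ for the $O(\log m)$ other indices. The sum is eventually below $1/2$.

*Part 4.* Let $N$ count the indices $i$ with $U(i)\ge U^*-m^{-1/3}$, and take $\eta=1/20$. By (14) and $N\le1+N(N-1)$,
$$\mathbb EN\le1+o(1)+\sum_{i\ne j}\mathbb P\big[|U(i)-U(j)|\le m^{-1/3},\ U(i)+U(j)\ge2(1-\eta)u-2m^{-1/3}\big].$$
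The sum and the difference of two coordinates are independent. Each term is therefore at most $Cm^{-1/3}m^{-2(1-\eta)^2/(1+R_{ij})}$. Only $O(m)$ pairs have $R_{ij}>\eta$, so the total is $O(m^{-1/3+6\eta})=o(1)$. ∎

The last lemma is a weighted stable limit theorem, of the kind studied by Davis (1983) for dependent sequences.

**Lemma 3** (Weighted harmonic means). *Let $G\sim N(0,R)$, and let $\omega$ be deterministic probability vectors with $\max_j\omega_j\to0$. Then $\sum_j\omega_j/\bar\Phi(G(j))-\mathrm{Ent}(\omega)\rightsquigarrow\mathcal L$.*

*Proof.* For independent coordinates, the claim follows from the expansion
$$\log\mathbb Ee^{\mathrm it/P_1}=-\pi|t|/2+\mathrm it(1-\gamma_E-\log|t|)+o(t),\qquad t\to0,$$
where $\gamma_E$ is Euler's constant.

To compare with that case, fix $x>1$ and put $\xi_j=\min\{\omega_j/\bar\Phi(G(j)),x\}$. Under any dependence, some term is truncated with probability at most $1/x$.

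Nonnegatively correlated Gaussian variables are associated (Pitt, 1982), and hence so are the $\xi_j$. For associated variables, Newman's (1980) inequality states that
$$\Big|\mathbb Ee^{\mathrm it\sum_j\xi_j}-\prod_j\mathbb Ee^{\mathrm it\xi_j}\Big|\le t^2\sum_{i<j}\mathrm{Cov}(\xi_i,\xi_j).$$

Let $c_{j,l}$ be the normalized Hermite coefficients of $\xi_j$, and put $p=1+\theta<2$. Hypercontractivity (Nelson, 1973) gives $\sum_l\theta^lc_{j,l}^2\le\|\xi_j\|_p^2$. Direct integration gives $\|\xi_j\|_p^p\le p\,\omega_jx^{p-1}/(p-1)$. For $i\ne j$ we have $R_{ij}\le\theta$, so
$$\mathrm{Cov}(\xi_i,\xi_j)=\sum_{l\ge1}R_{ij}^lc_{i,l}c_{j,l}\le\frac{R_{ij}}\theta\|\xi_i\|_p\|\xi_j\|_p\le C_x\theta^{|i-j|}(\omega_i\omega_j)^{1/p}.$$
The sum of the covariances is at most $C_x\sum_j\omega_j^{2/p}\to0$. Letting $x\to\infty$ completes the proof. ∎
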